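# A critical horizon for learning safe sets in model predictive control of constrained linear systems with random disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound from below the time that learning Model Predictive Control (MPC) needs to enlarge its safe set under robust constraints and i.i.d. disturbances. We consider schemes that restart from a fixed state, stay within $H$ steps of a convex invariant safe set, and store only states reachable in at most $H$ steps from visited ones.

For every sampled linear plant with an unactuated direction and full-dimensional disturbances, a short lookahead leaves the safe set almost unchanged in that direction for a time exponential in the sampling rate. We then construct a double integrator task with uniform disturbances, whose actuator needs about $m$ steps to cancel the largest one, and determine the least time needed to learn a low-cost policy. It is infinite for $H=1$, the case of the scheme of Joa and Borrelli. It is $\exp(mI(H/m)+O(\log^2m))$ for $2\le H\le m$, where $I$ is explicit and positive on $[0,1)$. It is polynomial in $m$ for $H\ge m$.

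While learning is stalled, the cost exceeds the optimum by a factor that a cost weight makes arbitrarily large. With $n$ independent axes, the exponent of the lower bound is multiplied by $n$.

**Index Terms.** Large deviations, Learning, Lower bounds, Predictive control.

## I. Introduction

This paper asks how much closed-loop data a learning controller needs to approach the value

$$
\begin{aligned}
Q^\star(x_S)=\inf_{\pi}\ &\mathbb E\Big[\sum_{t=0}^\infty \ell(x_t,u_t)\Big]\\
\text{s.t. }\ &x_{t+1}=Ax_t+Bu_t+w_t,\quad x_0=x_S,\\
&x_t\in\mathcal X,\ u_t\in\mathcal U\quad\text{for all } w_0,w_1,\ldots\in\mathcal W,
\end{aligned}\tag{1}
$$

where the causal policy $\pi$ generates the inputs.

Learning MPC [2] repeats the task and uses stored states to build a terminal constraint, called the safe set. For deterministic linear systems, [3] proves convergence to the optimum under a constraint qualification, and shows numerically that a short horizon can stall. With disturbances, the convex hull of the visited states need not be invariant, so [4] also stores the reachable sets predicted from them.

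Joa and Borrelli [1] address (1) with a one-step MPC and an exploration step that stores successors of visited states. They prove that the learned value ends up near $Q^\star(x_S)$. One of their hypotheses is that the limiting closed loop lies in the relative interior of the limiting safe set [1, Assumption 7 and Theorem 3]. The number of episodes is not bounded.

We show that this hypothesis cannot be removed. We also show that exploring further ahead leaves the learning time exponential until a critical horizon is approached. The reason is that an invariant set must contain worst-case trajectories, while the data consist of typical ones.

Table I compares these results with earlier work. Exponential lower bounds are known when $A$ and $B$ must be identified [5]. Here the model and the disturbance law are known, and computation is free. We know of no earlier lower bound on the learning time of robust learning MPC.

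**Table I. Comparison with earlier results**

| Work | Model | Result | Data requirement |
|---|---|---|---|
| [3] | Known, deterministic | Optimality under a constraint qualification | Not bounded |
| [4] | Known, disturbed | Non-shrinking safe sets | Not bounded |
| [1] | Known, disturbed | Conditional near-optimality | Not bounded |
| [5] | Unknown | Hardness of learning to control | Exponential in the controllability index |
| This paper | Known, disturbed | Critical horizon | Exact exponent on a double integrator |

The contributions are the following.

- We prove an exponential lower bound on the time to enlarge the safe set of any sampled plant with an unactuated direction (Theorem 1).
- On a double integrator task, we prove that one-step exploration never succeeds, and we obtain an explicit exponent for longer horizons (Theorem 2).
- On one axis, we construct a scheme that attains this exponent (Theorem 3). This identifies the critical horizon (Corollary 1).

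The probabilistic tools are classical. The tail induction in Theorem 2 adapts Kingman's argument for queues [6], and Theorem 3 uses the exponential change of measure of Siegmund [7].

*Notation:* We write $a_+=\max(a,0)$, and $x^+$ for the next value of $x$. The distance from $x$ to a set $\mathcal S$ is $\|x\|_{\mathcal S}$. The projection onto $[-\rho,\rho]$ is $\mathrm{sat}_\rho$. From Section IV on, $C$ is an absolute constant that may change between occurrences.

## II. Problem setup

### A. System, constraints and cost

A set $\mathcal S\subseteq\mathcal X$ is *invariant* if each $x\in\mathcal S$ admits $u\in\mathcal U$ with $Ax+Bu+\mathcal W\subseteq\mathcal S$. We work in the setting of [1].

**Assumption 1** (Disturbance). The $w_t$ are i.i.d. with mean zero. Their support $\mathcal W$ is a polytope with the origin in its interior.

**Assumption 2** (Task). The sets $\mathcal X$ and $\mathcal U$ are polytopes. The target polytope $\mathcal O$ is invariant under a stabilizing law $u=Kx$. The cost $\ell\ge0$ is convex and differentiable. It vanishes on $\mathcal O\times K\mathcal O$ and is positive when both $x\notin\mathcal O$ and $u\notin K\mathcal O$.

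**Assumption 3** (Initialization). A polytope $\mathcal{SS}^0$ containing $x_S$ and $\mathcal O$ is given. A given controller keeps it invariant and reaches $\mathcal O$ in bounded time.

### B. Learning schemes

**Definition 1** (Horizon-$H$ scheme). In episode $j\ge1$, the scheme selects a causal policy $\pi^j$ with inputs in $\mathcal U$, using all earlier data and possibly randomization. It runs $\pi^j$ from $x_S$ up to a positive stopping time and then stores a compact set $\mathcal E^j$. We require:

- **(S1)** Every state that can occur under $\pi^j$ can be robustly steered into $\mathcal{SS}^{j-1}$ in $H$ steps with inputs in $\mathcal U$.
- **(S2)** Every point of $\mathcal E^j$ is reachable in at most $H$ steps from a state visited so far, for some inputs in $\mathcal U$ and some disturbances in $\mathcal W$.
- **(S3)** The set $\mathcal{SS}^j=\mathrm{conv}(\mathcal{SS}^{j-1}\cup\mathcal E^j)$ is invariant.

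A horizon-$H$ scheme is also a horizon-$(H+1)$ scheme. We measure time in *plant steps*, summed over all episodes.

**Remark 1.** The algorithm of [1] is a horizon-1 scheme. Its closed loop stays in the current safe set. Its exploration stores successors of visited states, or samples from inside the safe set, which do not change the hull. Invariance is [1, Proposition 3]. The method of [4], run from a fixed state with prediction horizon $H$, is a horizon-$H$ scheme by [4, Assumption 5, eq. (13), Proposition 1].

**Remark 2.** Definition 1 does not cover methods that explore from arbitrary states, such as [3, Algorithm 1]. Nor does it cover methods that add a precomputed invariant tube to nominal data, as in [8].

## III. Approach

### A. Solution approach

A sharp bound must overcome three difficulties:

- **(C1)** The scheme may steer toward the boundary of the safe set on purpose.
- **(C2)** It may use feedback to accumulate favorable disturbances over arbitrarily long episodes.
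- **(C3)** A matching scheme must preserve invariance at every update.

We address (C1) below, by comparing each trajectory with a worst-case one. Section V-A treats (C2) without loss in the exponent, and Section V-B treats (C3).

### B. A bound for general linear systems

Fix a vector $\theta$ and write $\sigma(\mathcal S)=\max_{x\in\mathcal S}\theta^\top x$. For an integer $L>H$, define

$$
a_i=\max_{u,u'\in\mathcal U}\theta^\top A^iB(u-u'),\qquad
b_i=\max_{w\in\mathcal W}\theta^\top A^iw,\qquad
c_i=\max_{w\in\mathcal W}|\theta^\top A^iw|,
$$

$$
\Delta=\sum_{i=0}^{L-1}a_i,\qquad g=\sum_{i=H}^{L-1}b_i-\Delta,\qquad V=\sum_{i=H}^{L-1}c_i^2 .
$$

**Proposition 1** (Limited growth). Let Assumptions 1–3 hold and let $g>0$. With probability at least $1-Ne^{-g^2/(2V)}$, every safe set that a horizon-$H$ scheme produces within $N$ plant steps satisfies $\sigma(\mathcal{SS}^j)\le\sigma(\mathcal{SS}^0)+\Delta$.

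*Proof.* Label a block of $L-H$ consecutive realized disturbances as $w^{(L-1)},\dots,w^{(H)}$. Call it exceptional if $\sum_{i=H}^{L-1}\theta^\top A^iw^{(i)}>g$. The summands are independent, centered and bounded by $c_i$. Hoeffding's inequality [9] therefore bounds the probability of this event by $e^{-g^2/(2V)}$. There are at most $N$ blocks. Suppose that none is exceptional.

By (S2), a point $x\in\mathcal E^j$ ends a path from $x_S$ made of realized steps followed by at most $H$ hypothetical ones.

If the path has fewer than $L$ steps, apply its disturbances to a controller that keeps $\mathcal{SS}^0$ invariant. The two endpoints differ only through the inputs, so $\theta^\top x\le\sigma(\mathcal{SS}^0)+\Delta$.

Otherwise, the state $L$ steps before $x$ was visited. From that state, apply the disturbances that attain $b_{L-1},\dots,b_0$. By (S1) and invariance, some inputs lead into $\mathcal{SS}^{j-1}$ after these $L$ steps. Comparing endpoints gives

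$$
\theta^\top x\le\sigma(\mathcal{SS}^{j-1})+\Delta-\sum_{i=H}^{L-1}\big(b_i-\theta^\top A^iw^{(i)}\big)\le\sigma(\mathcal{SS}^{j-1}),
$$

because the disturbances in the sum form a realized block. Induction on $j$ finishes the proof. ∎

Now sample a plant $\dot x=A_cx+B_cu$ with period $h$. Thus $A=e^{hA_c}$ and $B=\int_0^he^{sA_c}B_c\,ds$. Let $w_t=h\omega_t$, where $\omega_t$ satisfies Assumption 1 with a fixed support $\Omega$.

**Theorem 1.** Let Assumptions 1–3 hold, and let $\theta$ be a unit vector with $\theta^\top B_c=0$. There are $c,C_1,\tau_0>0$, depending only on $A_c,B_c,\mathcal U,\Omega$, such that the following holds whenever $Hh\le\tau\le\tau_0$. With probability at least $1-Ne^{-c\tau/h}$, every safe set that a horizon-$H$ scheme produces within $N$ plant steps satisfies

$$\sigma(\mathcal{SS}^j)\le\sigma(\mathcal{SS}^0)+C_1\tau^2 .$$

*Proof.* We may take $H=\lfloor\tau/h\rfloor\ge\tau/(2h)$. Set $L=2H$. Since

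$$\theta^\top A^iB=\int_{ih}^{(i+1)h}\theta^\top(e^{sA_c}-\mathrm{Id})B_c\,ds,$$

we have $\Delta\le C_1\tau^2$ for $\tau\le1$. Let $\Omega$ lie between the centered balls of radii $r_1$ and $r_2$. For small $\tau_0$ and $i<L$, we have $b_i\ge r_1h/2$ and $c_i\le2r_2h$. Hence $V\le4r_2^2\tau h$ and, after decreasing $\tau_0$, $g\ge r_1\tau/4-C_1\tau^2\ge r_1\tau/8$. Apply Proposition 1. ∎

## IV. A double integrator task

### A. Parameters

Let $m\ge128$ be a multiple of 4, and let $0<\beta\le1/m$. The state is $x=(y,v)$, and

$$y^+=y+v+w_1,\qquad v^+=v+u+w_2,\qquad |u|\le1+\beta,\tag{2}$$

with $w$ uniform on $[-m,m]\times[-\beta,\beta]$. The system matrices are those of the example in [1], in the coordinates $(x_1-x_2/2,\,x_2)$. The role of $\beta$ is to make $\mathcal W$ full-dimensional.

In the units $y/m^2$ and $v/m$, this is a vehicle sampled $m$ times per second. Its acceleration is at most about one, and it is subject to a drift of speed at most one.

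Put $P_0=60m^2$, $P_1=100m^2$, $\kappa=1/(20m)$, $z=y+v$ and $Kx=-v-\kappa z$. Define

$$
\mathcal X=\{|y|\le P_1,\ |v|\le m+\tfrac12\},\qquad
\mathcal O=\{|\kappa z|\le m+\tfrac14,\ |Kx|\le\tfrac14\}.
$$

Then $K\mathcal O=[-\frac14,\frac14]$. We use the stage cost of [1] with a weight $q\ge0$:

$$\ell(x,u)=q\,m^{-4}\|x\|_{\mathcal O}^2+\|u\|_{K\mathcal O}^2 .$$

Write $\alpha=v+m$ and $\xi=m-w_1$. Then $y^+=y+\alpha-\xi$, with $\xi$ uniform on $[0,2m]$. The worst-case stopping distance is $\psi(\alpha)=\sum_{i\ge0}(\alpha-i)_+$. It is convex, is affine between consecutive integers, and satisfies

$$\psi(\alpha)=\alpha_++\psi(\alpha-1),\qquad \psi(\alpha)\ge\alpha_+^2/2.\tag{3}$$

Let $k_S=3m/2$. For $P_0\le P\le P_1$, set

$$
\begin{aligned}
\mathcal S_P&=\{|v|\le m+\tfrac12,\ \ y+\psi(m+v)\le P,\ \ -y+\psi(m-v)\le P_1\},\\
\mathcal G_P&=\mathcal S_{P_0}\cup\big(\mathcal S_P\cap\{\alpha\le k_S\}\big).
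\end{aligned}
$$

The initial data are $\mathcal{SS}^0=\mathcal S_{P_0}=\mathcal G_{P_0}$ and $x_S=(P_0-\psi(k_S),\,m/2)$. The *$n$-axis task* consists of $n$ independent copies, with product sets and summed costs.

### B. Two controllers

Let $v^\circ=-\mathrm{sat}_{m+1/4}(\kappa z)$ and $\pi_\rho(x)=\mathrm{sat}_\rho(v^\circ-v)$. The initial controller $\pi_{1+\beta}$ brakes hard. The controller $\pi_{1/4}$ brakes gently and needs more room.

**Proposition 2** (Properties of the task).

1. The gain $K$ is stabilizing and keeps $\mathcal O\subset\mathcal{SS}^0$ invariant.
2. The law $\pi_{1+\beta}$ keeps each $\mathcal G_P$ invariant and reaches $\mathcal O$ from it within $Cm^2$ steps.
3. From $x_S$, the law $\pi_{1/4}$ stays in $\mathcal G_{P_1}$ and reaches $\mathcal O$ within $Cm^2$ steps. Its expected cost is at most $C_0qm$, for an absolute constant $C_0$.

*Proof.* See the Appendix. ∎

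Thus Assumptions 1–3 hold, and the $n$-axis task has $Q^\star(x_S)\le C_0qnm$.

### C. The rate function

For $a>0$, let

$$\lambda(a)=\max\{\lambda\ge0:\ \mathbb E\,e^{\lambda(a-\xi)}\le1\}.$$

This function is finite and nonincreasing, and it vanishes for $a\ge m$. For $a<m$ we have $\lambda(a)=\Lambda(a/m)/m$, where $\Lambda(s)$ is the positive root of $\sinh\Lambda=\Lambda e^{(1-s)\Lambda}$. Define

$$I(\tau)=\int_\tau^1s\,\Lambda(s)\,ds,\qquad\text{so that}\qquad mI(H/m)=\int_H^\infty a\lambda(a)\,da .$$

For $2\le H\le m$, errors are measured by $R=\log m\cdot\log(2m/H)\le\log^2m$.

**Proposition 3** (Estimates). For $0<a<m$,

$$\frac{6(m-a)}{m^2}\le\lambda(a)\le\frac2a\log\frac{2m}a.\tag{4}$$

Consequently, $(1-\tau)^2(1+2\tau)\le I(\tau)\le4$ on $[0,1]$, and

$$\sup_{a\ge H/4}a\lambda(a)+\int_{H/4}^\infty\lambda(a)\,da\le CR.\tag{5}$$

*Proof.* The lower bound follows from $\sinh s\le se^{s^2/6}$ for $s\ge0$. For the upper bound, put $s=a\lambda(a)$ and $b=2m/a$. The defining equation reads $e^s=bs/(1-e^{-bs})$, and the right side is at most $1+bs$. Therefore $e^{s/2}\le(e^s-1)/s\le b$. The remaining claims follow from (4) and its integrals. ∎

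## V. Learning time

### A. Lower bound

In this subsection there are $n$ axes, and $y,\alpha,u,\xi$ denote averages over them. The averages obey (2). Call a safe set *stalled* if $y\le P_0$ on it. The initial safe set is stalled.

**Proposition 4** (Geometry of a stall). Consider a horizon-$H$ scheme with $H\le m$.

1. If $\mathcal{SS}^{j-1}$ is stalled, every state that can occur under $\pi^j$ satisfies $\alpha\le H$ or $y+\psi(\alpha)\le P_0$.
2. If $\mathcal{SS}^j$ is the first safe set that is not stalled, some state visited in episodes $1,\dots,j$ satisfies $P_0-y<(H+2)^2/2$.

*Proof.* 1) Suppose $\alpha>H$. Steer the state into $\mathcal{SS}^{j-1}$ and keep it there, against $w\equiv(m,\beta)$ on every axis. At each step, $y$ increases by the current $\alpha$, and $\alpha$ falls by at most one. After $\lceil\alpha\rceil\ge H$ steps, the position is at least $y+\psi(\alpha)$ and the state lies in $\mathcal{SS}^{j-1}$.

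2) The maximum of $y$ over $\mathcal{SS}^j$ exceeds $P_0$, so it is attained at a point of $\mathcal E^j$. Invariance forces $\alpha\le0$ at that point. On the path given by (S2), we then have $\alpha\le(1+2\beta)i$ at $i$ steps before the end. Along this path, $y$ increases by at most $(1+2\beta)H(H+1)/2\le(H+2)^2/2$. ∎

**Theorem 2.** Consider any horizon-$H$ scheme on the $n$-axis task, with $1\le H\le m$.

1. If $\mathcal{SS}^{j-1}$ is stalled, the expected cost of $\pi^j$ is at least $nm/2500$.
2. If $H=1$, every safe set is stalled.
3. If $H\ge2$, the probability of ending the stall within $N$ plant steps is at most $Ne^{-n\Gamma}$, where

$$\Gamma=\int_{H+3}^\infty(a-1)\lambda(a)\,da\ \ge\ mI(H/m)-CR.\tag{6}$$

*Proof.* 1) Let $t=m/4$. Then $\alpha_t\ge k_S-(1+2\beta)t>m\ge H$. Proposition 4 and (3) give $y_t+\alpha_t^2/2\le P_0$.

Compare this with the trajectory for $u\equiv-\frac14$ and $w\equiv0$. At time $t$ it has $\hat\alpha=23m/16$ and $\hat y\ge y_0+15m^2/128$. Since $y_0=P_0-9m^2/8-3m/4$ and $m\ge128$,

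$$\hat y+\hat\alpha^2/2\ge P_0+\tfrac{13}{512}m^2-\tfrac34m\ge P_0+\tfrac{10}{512}m^2 .$$

Put $\delta_i=-\frac14-\mathbb E u_i$. By linearity of (2) and convexity of the square,

$$P_0\ge\mathbb E\big[y_t+\alpha_t^2/2\big]\ge\hat y+\hat\alpha^2/2-\sum_{i<t}(t-1-i+\hat\alpha)\,\delta_i .$$

The coefficients lie in $[0,27m/16]$, so $\sum_{i<t}(\delta_i)_+\ge m/100$. By Jensen's inequality and Cauchy–Schwarz, the expected input cost is at least $n\sum_{i<t}(\delta_i)_+^2\ge nm/2500$.

2) Suppose $\mathcal{SS}^{j-1}$ is stalled. The input does not affect $y^+$, so (S1) gives $y+\alpha\le P_0$ at every state visited so far. Each stored point is $x_S$ or a successor of a visited state. Hence it has $y\le P_0$, and $\mathcal{SS}^j$ is stalled.

3) Number the plant steps consecutively across episodes. Let $r_t^-$ and $r_t$ be the values of $P_0-y$ before and after step $t$. Set both to $+\infty$ if the stall ended before that step. For real $r$, define

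$$a(r)=\max\{H,\,1+\sqrt{2r_+}\},\qquad F(r)=\exp\Big(-n\int_r^\infty\lambda(a(s))\,ds\Big).$$

The function $\lambda\circ a$ is nonincreasing. Hence $\log F$ is concave, with supergradient $n\lambda(a(r))$ at $r$. Also $F(r)=1$ for $r\ge m^2/2$. We show by induction on $t$ that

$$\mathbb P(r_t\le r)\le F(r)\qquad\text{for all } r.\tag{7}$$

The variable $r_t^-$ equals $r_{t-1}$, or $+\infty$, or, at the start of an episode, $\psi(k_S)\ge m^2/2$. So $\mathbb P(r_t^-\le r)\le F(r)$ holds for $t=1$, and it holds for $t>1$ by the induction hypothesis.

On the event $r_t\le r$ we have $r_t=r_t^--\alpha+\xi$. By Proposition 4, either $\alpha\le H$ or

$$\psi(\alpha-1)=\psi(\alpha)-\alpha\le r_t^--\alpha\le r .$$

In both cases $\alpha\le a(r)$, by (3). Therefore $r_t^-\le r+a(r)-\xi$. The variable $\xi$ is independent of $r_t^-$ and is an average of $n$ independent uniform variables. Thus

$$\mathbb P(r_t\le r)\le\mathbb E\,F\big(r+a(r)-\xi\big)\le F(r)\,\mathbb E\,e^{n\lambda(a(r))(a(r)-\xi)}\le F(r).$$

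This proves (7).

At $x_S$ we have $P_0-y>(H+2)^2/2$. By Proposition 4, ending the stall within $N$ steps therefore requires $r_t\le(H+2)^2/2$ for some $t\le N$. A change of variables gives $F((H+2)^2/2)=e^{-n\Gamma}$, and a union bound gives the claim. The inequality in (6) follows from (5). ∎

**Remark 3.** The algorithm of [1] can be initialized on this task. Store the vertices of $\mathcal O$ and $\mathcal{SS}^0$, their descendants under $\pi_{1+\beta}$ and the sampled disturbances until $\mathcal O$ is entered, and the resulting costs-to-go.

Its learned value bounds its closed-loop cost from above. That value therefore stays at least $nm/2500$ forever, however finely the disturbance is discretized, whereas $Q^\star(x_S)\le C_0qnm$. The ratio tends to infinity as $q\to0$. For $q=0$, the policy $\pi_{1/4}$ is optimal and terminates in bounded time.

### B. A matching scheme

Let $n=1$ and $2\le H\le m$. The scheme maintains the safe set $\mathcal T_P=\mathrm{conv}\,\mathcal G_P$, which is invariant as the convex hull of an invariant set. It raises $P$ from $P_0$ to $P_1$ in increments of $\frac18$. Since $\psi$ is affine between consecutive integers, $\mathcal T_{P+1/8}$ is the convex hull of $\mathcal T_P$ and the points

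$$p_a=\big(P+\tfrac18-\psi(a),\ a-m\big),\qquad a\in\{-\tfrac12,0,1,\dots,k_S\}.$$

For an integer $k\ge1$, a state is at *level* $k$ if $\zeta=k-\alpha\in[0,2\beta]$. Its *slack* is $s=P-y-\psi(k)$. The state $x_S$ is at level $k_S$ with slack $P-P_0$. Each episode begins with a *probe*, which acts as follows at level $k$.

- If $s>80m^2$, abort.
- If $k\le s\le80m^2$, hold: choose $u$ with $\alpha+u=k-\beta$.
- If $s<k$, the level is *complete*, with final slack $s_k=s$. Brake to level $k-1$: choose $u$ with $\alpha+u=k-1-\beta$.

Let $k_0=\max(H-2,2)$. For $H\ge4$, the probe stops and *succeeds* on completing level $k_0$. For $H\in\{2,3\}$, it stops on completing level 1 and succeeds if $s_1\le\frac14$. After the probe, $\pi_{1+\beta}$ takes the state to $\mathcal O$.

With $\xi'=\xi+\zeta\ge0$, the slack obeys

$$s^+=s-k+\xi'\ \ \text{(hold)},\qquad s^+=s+\xi'\ \ \text{(brake)}.\tag{8}$$

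All inputs lie in $\mathcal U$, and $0\le s\le80m^2+3m$ throughout. Hence $y+\psi(\alpha)\le P$ and $y\ge-24m^2$. So the probe stays in $\mathcal G_P$, and (S1) holds. Since $\zeta^+=\beta-w_2$, the variables $\xi'$ are independent. All but the first have the same law, with mean $m+\beta$.

**Proposition 5** (A success permits the update). After a successful probe, every $p_a$ is reachable in at most $H$ steps from a visited state.

*Proof.* Start at the last state of level $k$. Choose $i\ge2$ such that $\alpha_1=a+i-1$ lies in $[k-\frac12,k+1]$. Move $\alpha$ to $\alpha_1$ in one step, which is possible because $u+w_2$ ranges over $[-1-2\beta,1+2\beta]$. Then lower $\alpha$ by one per step until it equals $a$. If $\xi\equiv0$, then (3) shows that the final position is $P+G-\psi(a)$, where

$$G=\psi(\alpha_1)-\psi(k-1)-s_k-\zeta\le2k+1\le4m .$$

If $G\ge\frac18$, the first two values of $\xi$ can be chosen to end exactly at $p_a$. It remains to choose $k$ and $\alpha_1$.

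Let $H\ge4$. For an integer $a$, take $k=\max(a,k_0)$ and $\alpha_1=k+1$. For $a=-\frac12$, take $k=k_0$ and $\alpha_1=k+\frac12$. In both cases $2\le i\le H$, and $G\ge(k+1)/2-2\beta\ge\frac18$ because $s_k<k$.

Let $H\in\{2,3\}$. Take $i=2$ and $k=\max(a,1)$. For $a\ge1$, the same estimate applies. For $a\le0$, we have $G\ge\frac12-\frac14-2\beta\ge\frac18$. ∎

**Proposition 6** (Probability of success). For each $P\in[P_0,P_1]$, a probe succeeds with probability at least $\exp(-mI(H/m)-CR)$.

*Proof.* For $2\le k\le m$, let $\lambda_k>0$ solve $\mathbb E\,e^{\lambda_k(k-\xi')}=1$. Set $\lambda_k=0$ for $k>m$. The sequence is nonincreasing, and $\lambda_k\le\lambda(k-1)$ because $\xi'\le\xi+1$.

Assign each step to the level at which it ends. This level is known before the step. Define a law $\tilde{\mathbb P}$ by multiplying the density of $\xi'$ at level $k$ by $e^{\lambda_k(k-\xi')}$. Then $\tilde{\mathbb E}\,\xi'\le k$. For $k\le m$ this follows from convexity of the moment generating function, and for $k>m$ it is immediate.

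Under $\tilde{\mathbb P}$, the slack within a level is therefore a nonnegative supermartingale. It is also a nondegenerate random walk, so it leaves $[k,80m^2]$ almost surely. It starts at no more than $40m^2$ on the first level, and at no more than $4m$ on the others. By the maximal inequality, the event $\mathcal A$ of completing level $k_0$ satisfies

$$\tilde{\mathbb P}(\mathcal A)\ge1-\frac12-\frac{3m}2\cdot\frac{4m}{80m^2}\ge\frac25 .$$

By (8), the sum of $k-\xi'$ over the steps of a completed level $k\le m$ is $k+s_{k+1}-s_k$. On $\mathcal A$, the logarithm of $d\tilde{\mathbb P}/d\mathbb P$ up to the completion of level $k_0$ is therefore

$$
\begin{aligned}
\sum_{k=k_0}^m\lambda_k(k+s_{k+1}-s_k)
&\le\sum_{k=k_0}^m\big[k\lambda_k+(\lambda_k-\lambda_{k+1})(k+1)\big]\\
&=k_0\lambda_{k_0}+\sum_{k=k_0}^m(k+1)\lambda_k .
\end{aligned}\tag{9}
$$

Here we summed by parts and used $0\le s_k<k$.

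For $k\ge H+2$, we have $(k+1)\lambda_k\le\int_{k-2}^{k-1}(a+3)\lambda(a)\,da$. At most five other terms remain in (9). Each is at most $CR$ by (5), since $k_0-1\ge H/4$. Hence (9) is at most $mI(H/m)+CR$, and $\mathbb P(\mathcal A)\ge\frac25e^{-mI(H/m)-CR}$.

For $H\in\{2,3\}$, require in addition that the next three values of $\xi'$ lie in $[2-s_2,\,2-s_2+\frac1{12}]$, $[0,\frac1{12}]$ and $[0,\frac1{12}]$. Then $s_1\le\frac14$ by (8). Each requirement has conditional probability at least $(\frac1{12}-2\beta)/(2m)\ge1/(30m)$. This loss is absorbed in $CR$. ∎

**Theorem 3.** On the one-axis task, for each $2\le H\le m$, some horizon-$H$ scheme obtains a safe set containing all trajectories of $\pi_{1/4}$ from $x_S$. It uses at most $\exp(mI(H/m)+CR)$ plant steps in expectation.

*Proof.* Repeat the probe, and store the points $p_a$ after each success. Proposition 5 gives (S2). After $320m^2$ successes the safe set is $\mathcal T_{P_1}$, which suffices by Proposition 2.

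Within a level, the increments of $s$ have variance at least $m^2/3$ and means of one sign. So either $s^2$ or $(80m^2-s)^2$ grows in expectation by at least $m^2/3$ per step. Both are at most $Cm^4$. A level thus lasts at most $Cm^2$ steps on average, and an episode at most $Cm^3$.

By Proposition 6 and Wald's identity, the expected total is at most $Cm^5e^{mI(H/m)+CR}$. The polynomial factor is absorbed in $CR$. ∎

### C. The critical horizon

Fix $0\le q<1/(2500C_0)$ on the one-axis task. Let $N^\star(m,H)$ be the least $N$ for which some horizon-$H$ scheme, with probability at least $\frac12$, starts an episode after at most $N$ plant steps with a policy of expected cost at most $C_0qm$.

**Corollary 1.** We have $N^\star(m,1)=\infty$. For $2\le H\le m$,

$$\big|\log N^\star(m,H)-mI(H/m)\big|\le C\log m\cdot\log(2m/H).$$

For $H\ge m$, we have $N^\star(m,H)\le m^C$.

*Proof.* Theorem 2 gives the first claim, and it gives $N^\star\ge e^\Gamma/2$ for $2\le H\le m$. For the upper bound, run the scheme of Theorem 3 followed by $\pi_{1/4}$, and apply Markov's inequality. The last claim follows from the case $H=m$, since $I(1)=0$. ∎

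Thus, for fixed $\epsilon>0$, every horizon $H\le(1-\epsilon)m$ requires at least exponential time in $m$. In physical units, the critical lookahead is the time the actuator needs to cancel the largest constant drift.

## VI. Numerical values

### A. Size of the bound

By (4) and (6), for $2\le H\le m-3$,

$$\Gamma\ge(m-H-3)^2(m+2H+3)/m^2 .$$

Table II evaluates the resulting bound $N^\star\ge e^\Gamma/2$ at a sampling rate of 200 Hz. The entries are proved bounds, not simulations.

**Table II. Lower bounds on the number of plant steps for $m=200$**

| $H$ | 1 | 10 | 50 | 100 | 150 |
|---|---|---|---|---|---|
| $N^\star$ at least | $\infty$ | $10^{84}$ | $10^{70}$ | $10^{40}$ | $10^{11}$ |

### B. Comparison with value iteration and exploration from stored states

Start exact value iteration from the function equal to zero on $\mathcal O$ and infinity elsewhere. By Proposition 2, its value at $x_S$ is at most $C_0qm$ after $Cm^2$ sweeps.

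A small change to (S2) also removes the barrier on one axis. The set $\mathcal T_P$ has a stored point of zero slack at each level $1,\dots,k_S$. If exploration may start from these points, the two-step construction in Proposition 5 reaches $\mathcal T_{P_1}$ in $320m^2$ rounds. The exponential time is therefore caused by tying exploration to visited states.

## VII. Conclusion

For sampled plants with an unactuated direction, short exploration from visited states barely enlarges the safe set in that direction for exponentially many steps. On a double integrator task, one-step exploration stalls permanently, and the best learning time for longer horizons has exponent $mI(H/m)$.

The matching upper bound is proved for one axis and for a purpose-built exploration policy. Whether a cost-minimizing closed loop attains it, and what the critical horizon is for general plants, remain open.

## Appendix: Proof of Proposition 2

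Let $\rho\in\{\frac14,1+\beta\}$, $u=\pi_\rho(x)$ and $|v|\le m+\frac12$. Then $|v+u|\le m+\frac14$, so the speed limit is preserved. Since $z^+=z+w_1+v^+$, we have $|z^+-z|\le2m+\frac12$. The tracking error $\varepsilon=v^\circ-v$ therefore satisfies

$$|\varepsilon^+|\le(|\varepsilon|-\rho)_++\kappa(2m+\tfrac12)+\beta\le(|\varepsilon|-\rho)_++\tfrac18 .$$

Initially $|\varepsilon|\le2m+1$. Hence $|\varepsilon|\le\frac14$ after at most $17m$ steps, and this bound then persists. From that time on, $u=\varepsilon$ and

$$z^+=z+v^\circ+w_1+w_2.\tag{10}$$

*1) Target set.* The set $\mathcal O$ consists of the states with $|\varepsilon|\le\frac14$ and $|\kappa z|\le m+\frac14$. On it, $|v|\le m+\frac12$ and $u=Kx$. By (10),

$$|\kappa z^+|\le(1-\kappa)(m+\tfrac14)+\kappa(m+\beta)\le m+\tfrac14 .$$

Thus $\mathcal O$ is invariant. The eigenvalues of $A+BK$ are $0$ and $1-\kappa$. We have $|y|\le21m^2$ on $\mathcal O$, and $\psi(2m+\frac12)\le3m^2$. Hence $\mathcal O\subset\mathcal{SS}^0$.

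*2) Termination.* While (10) holds and the state is outside $\mathcal O$, each step lowers $|z|$ by at least $\frac18$, and by $m+\frac14$ in expectation. From any state of $\mathcal X$, both laws therefore reach $\mathcal O$ within $Cm^2$ steps, and within $Cm$ steps in expectation.

*3) Invariance under $\pi_{1+\beta}$.* If $y<21m^2$, then $y^++\psi(\alpha^+)\le25m^2\le P_0$. If $y\ge21m^2$, then $v^\circ=-m-\frac14$, so $\alpha^+\le\max(\alpha-1,0)$. By (3), $y^++\psi(\alpha^+)\le y+\psi(\alpha)$. The constraint on $-y$ is symmetric, so $\mathcal S_P$ is invariant. States of $\mathcal S_P\setminus\mathcal S_{P_0}$ have $y\ge21m^2$, so the bound $\alpha\le k_S$ is preserved there. Hence $\mathcal G_P$ is invariant.

*4) The law $\pi_{1/4}$.* At $x_S$, we have $z\in[58m^2,60m^2]$. During the first $17m$ steps, $z$ stays in $[23m^2,95m^2]$. Afterwards it decreases until the state enters $\mathcal O$. Before that time $v^\circ=-m-\frac14$, so $v\le m/2$, and also $0<y\le96m^2$. The trajectory thus lies in $\mathcal G_{P_1}$.

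Its inputs lie in $K\mathcal O$, so each step before entering $\mathcal O$ costs at most $Cq$, and later steps cost nothing. The expected number of steps before entry is at most $Cm$, which gives the bound $C_0qm$. ∎
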